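# Ill-Conditioning Traps Bures-Wasserstein Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Bures-Wasserstein gradient descent of Maunu, Le Gouic and Rigollet can fail to recover a low-rank matrix exactly from exponentially many noiseless Gaussian rank-one measurements. Our example is a $d\times d$ matrix with nonzero eigenvalues $1,1,1/\kappa$, and the method is run at rank three with unit step size. For $d^{3/4}\le\log\kappa\le d$ and sample sizes $\kappa\ll n\le d\kappa$, we prove that the threshold for recovery from a random start is $n\asymp d\kappa/\log\kappa$. For $d\log^6d\le n\le\exp(d^{1/12})$ and $\kappa\ge n^3$, we show that the method also fails from certain warm starts, at distance an arbitrarily small fixed multiple of $\kappa^{-1/2}$.

## 1 Introduction

Phase retrieval and covariance sketching both ask for a positive semidefinite matrix $S\in\mathbb R^{d\times d}$ of rank $r$, given the measurements
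$$y_i=x_i^\top Sx_i,\qquad i=1,\dots,n.$$
When the $x_i$ are Gaussian, semidefinite programming recovers $S$ from $O(dr)$ measurements, whatever its condition number $\kappa=\lambda_1(S)/\lambda_r(S)$ (Cai and Zhang, 2015; Chen et al., 2015).

Maunu et al. (2022) showed that, after whitening, $S$ is a Bures-Wasserstein (BW) barycenter of rank-one matrices. They proposed to compute it by BW gradient descent, and stated a local convergence guarantee for $r\ge3$ and $n\gtrsim dr$. In their experiments the method converges from random starts and is insensitive to conditioning. They conjectured that their global result for the rank-one population problem extends to higher ranks and to finite samples.

In this work we determine how many samples such an extension requires on one family of rank-three matrices. The obstruction comes from the square root in the BW distance, which gives a very large weight to sensing vectors that lie close to the kernel of $S$.

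**Main contributions.** For matrices with nonzero eigenvalues $1,1,1/\kappa$, and for the rank-three method with unit step size, we prove the following.

1. When $d^{3/4}\le\log\kappa\le d$ and $\kappa\ll n\le d\kappa$, the randomly initialized method fails with high probability for $n\le c\,d\kappa/\log\kappa$ and succeeds for $n\ge C\,d\kappa/\log\kappa$.
2. Consequently, the method can fail with $e^{\Omega(d)}$ samples, and no general guarantee of the form $n\ge\mathrm{poly}(d)\,\kappa^{1-\delta}$ is possible.
3. Failure from a warm start already occurs with $n$ nearly linear in $d$ and $\kappa$ polynomial in $d$.

**Related Work.** BW gradient descent with unit step size is the fixed point iteration of Álvarez-Esteban et al. (2016). In rank one it is the method of alternating projections, which Waldspurger (2016) conjectured to succeed on complex phase retrieval from a random start with $O(d)$ measurements. McRae (2025) proves landscape guarantees for the same loss when the rank is overspecified.

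Guarantees for factorized gradient methods often depend on $\kappa$. Li et al. (2018) require $n\gtrsim dr^3(r+\sqrt\kappa)\kappa^3\log d$ for least squares with rank-one measurements, and Stöger and Zhu (2024) require $n\gtrsim dr\kappa^2$ for dense Gaussian measurements. These are sufficient conditions.

On the negative side, Zhang et al. (2018) design sensing operators with spurious local minima, and observe numerically that these can capture stochastic gradient descent. Wang et al. (2026) show that a nonsmooth empirical risk can have spurious minima although its population version is benign. The existence of such points does not imply that an algorithm reaches them. We know of no earlier proof that BW gradient descent fails from a random start under the Gaussian model.

We borrow the comparison with the population trajectory from Chen et al. (2019), and the idea of propagating incoherence along the iterates from that paper and Li et al. (2018).

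**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $\sigma_j$ for singular values and $\mathbb E_n$ for the average over the sample. The letters $c,C$ denote positive absolute constants. All limits are taken as $d\to\infty$, uniformly over the stated ranges of $n$ and $\kappa$.

**Outline.** Section 2 describes the algorithm and the example. Section 3 states the results, and Section 4 discusses their limitations. The proofs are in the appendix.

## 2 The Rank-Three Example

### 2.1 The Barycenter Iteration

Let $C_n=\mathbb E_n[xx^\top]$ and $b=\sqrt{x^\top Sx}$. For $U\in\mathbb R^{d\times3}$, set
$$\zeta=|U^\top x|-b,\qquad \theta=\frac{U^\top x}{|U^\top x|},\qquad \Psi_U=\zeta\,x\theta^\top,\qquad f_n(U)=\tfrac12\mathbb E_n\zeta^2,$$
with $\theta=0$ if $U^\top x=0$.

The method of Maunu et al. runs gradient descent for the barycenter of the matrices $y_iC_n^{-1/2}x_ix_i^\top C_n^{-1/2}$ and then undoes the whitening. With unit step size, its estimates in the original coordinates are $\Sigma_k=U_kU_k^\top$, where $U_{k+1}=\Phi_n(U_k)$ and
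$$\Phi_n(U)=C_n^{-1}\mathbb E_n[b\,x\theta^\top]=U-C_n^{-1}\mathbb E_n\Psi_U.\tag{1}$$
As in their experiments, a *random start* means that the whitened factor $\Xi=C_n^{1/2}U_0$ has i.i.d. $N(0,1)$ entries, independent of the data.

The function $f_n$ is $\frac12\|C_n^{1/2}U\|^2$ minus a convex function. Linearizing the latter gives the descent inequality
$$f_n(\Phi_n(U))\le f_n(U)-\tfrac12\|C_n^{1/2}(\Phi_n(U)-U)\|^2.\tag{2}$$

### 2.2 Fast and Slow Variables

Put $\tau=\kappa^{-1/2}$ and write $x=(g,z)\in\mathbb R^2\times\mathbb R^{d-2}$. By rotation invariance we may take $S=I_2\oplus\tau^2vv^\top$ with $|v|=1$. Then
$$b^2=R+\tau^2q^2,\qquad R=|g|^2,\qquad q=\langle v,z\rangle.$$

The map $\Phi_n$ commutes with right multiplication by orthogonal matrices. If the first two rows of $U$ are independent, such a multiplication puts $U$ in the *normal form*
$$[A,B,w]:=\begin{pmatrix}A&0\\B&w\end{pmatrix},\qquad A\in\mathbb R^{2\times2},\quad A\succ0,$$
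which is unique up to the sign of $w$. The truth is $U_*=[I,0,\tau v]$. We call $A,B$ the fast variables and $w$ the slow variable, and we write
$$t=|w|,\qquad \mu=\langle v,w\rangle/t,\qquad p=\langle w,z\rangle.$$

A matrix $\begin{pmatrix}A_1&a\\B_1&w_1\end{pmatrix}$ with $A_1$ invertible has the normal form
$$A'=(A_1A_1^\top+aa^\top)^{1/2},\quad B'=(B_1A_1^\top+w_1a^\top)A'^{-1},\quad w'=\frac{w_1-B_1A_1^{-1}a}{\sqrt{1+|A_1^{-1}a|^2}}.\tag{3}$$
Since $d_{\rm BW}(UU^\top,S)=\min_{O\in O(3)}\|U-U_*O\|$, dropping the first two rows gives
$$d_{\rm BW}(UU^\top,S)\ge\min_\pm|w\pm\tau v|-\|B\|.\tag{4}$$

### 2.3 Trapping by Heavy Samples

The following picture motivates the results but is not used in the proofs. Near $U_*$, each term of $f_n$ is a double well in $p$, with minima at $\pm\tau q$ and weight of order $\min(1/R,\kappa)$. The mean weight is of order $\log\kappa$.

The sample as a whole therefore pulls $p_j$ toward the correct well at a rate of order $\tau^2\log\kappa$. A single sample with $R_j\lesssim\tau^2$ pulls its own coordinate $p_j$ toward the *nearest* well at a rate of order $d/n$. The ratio of the second rate to the first is
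$$\Lambda=\frac{d\kappa}{n\log\kappa}.$$
When $\Lambda$ is large, such a sample keeps the sign that the initialization gave it.

## 3 Theoretical Results

**Assumption 1.** We observe $y_i=x_i^\top Sx_i$ with $x_i$ i.i.d. $N(0,I_d)$. The nonzero eigenvalues of $S$ are $1,1,1/\kappa$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Suppose that Assumption 1 holds, $d^{3/4}\le\log\kappa\le d$ and $\kappa\le n\le d\kappa$. Run (1) from a random start.*

1. *If $n\le c\,d\kappa/\log\kappa$, then with probability at least $1-e^{-cn/\kappa}-o(1)$,*
$$\liminf_{k\to\infty}d^2_{\rm BW}(\Sigma_k,S)\ge\frac{cn}{d\kappa^2}.$$
2. *If $n\ge C\,d\kappa/\log\kappa$, then $\Sigma_k\to S$ with probability $1-o(1)$.*

**Corollary 2.** *Consider (1) from a random start, with Gaussian measurements of a rank-three matrix.*

1. *For every $\delta>0$ there is $a>0$ such that, for all large $d$, some $S$ and some $n\ge e^{ad}$ give $\mathbb P(\Sigma_k\to S)\le\delta$.*
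2. *For all fixed $K,\delta>0$, there are instances with $n\ge d^K\kappa^{1-\delta}$ and $\mathbb P(\Sigma_k\to S)\to0$.*

*Proof.* For the first claim, choose $N\ge1$ with $e^{-cN}\le\delta/2$. Take $a=\min(1,c/(2N))$, $\kappa=e^{ad}$ and $n=\lceil N\kappa\rceil$. For the second, take $\log\kappa=d^{3/4}$ and $n=\lceil d^{1/8}\kappa\rceil$. ∎

**Remark.** In these instances $n$ far exceeds $d^2$, so solving a linear system recovers $S$. There is no conflict with the local theorem of Maunu et al., whose neighborhood shrinks with $1/d$ and $\lambda_r(S)$.

**Remark.** To treat ranks one and two, Maunu et al. add a known matrix $\Delta$ to the unknown. Our example is the rank-one problem $\tau^2vv^\top$ regularized by the projection $\Delta=I_2\oplus0$. Thus, from a random start, the scale of $\Delta$ cannot be chosen freely.

The proof of Theorem 1 has four steps.

- We show that the population iteration for $S_0=I_2\oplus0$ comes close to $S_0$ in $O(\log d)$ steps. The true iterates follow it, so the direction of $w$ is then nearly independent of the data.
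- We derive a recursion for $w$ in which all but polynomially many samples are replaced by their expectation.
- We show that $w$ stays incoherent with the remaining samples for all time.
- For large $\Lambda$, we exhibit coordinates $p_j$ that keep the wrong sign forever. For small $\Lambda$, we show that $S$ is the only possible limit point.

Our second result shows that trapping does not require exponentially large parameters.

**Theorem 3.** *Fix $\rho\in(0,1]$. Suppose that Assumption 1 holds, $d\log^6d\le n\le\exp(d^{1/12})$ and $\kappa\ge n^3$. Let $u\in\mathbb R^{d-2}$ be a fixed unit vector orthogonal to $v$, and run (1) from $U_0=[I,0,\tau(v+\rho u)]$. Then, with probability $1-o(1)$,*
$$d_{\rm BW}(\Sigma_k,S)\ge\frac{\rho}{4\sqrt{d\kappa}}\qquad\text{for all }k.$$

Here $d_{\rm BW}(\Sigma_0,S)\le\rho\sqrt{\lambda_3(S)}$. For least squares under a restricted isometry property, a ball of radius $c\sqrt{\lambda_r(S)}$ is a basin of attraction (Tu et al., 2016). Theorem 3 shows that the local theorem of Maunu et al. cannot be extended to such a ball.

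## 4 Limitations

Our results concern one family of spectra, the exact rank and unit step size. We do not treat spectral initialization. Theorem 1 needs a very large condition number, and for polynomial $\kappa$ we prove failure only from a warm start. What fails is exact recovery: our lower bounds on the error are small compared with $\sqrt{\lambda_3(S)}$. Finally, the positive result gives no rate, and the constants are far from optimal.

## 5 Conclusion

The number of samples needed to identify the BW barycenter does not depend on conditioning. The number needed for BW gradient descent to find it at the exact rank does. On our family, in the range of Theorem 1, it is of order $d\kappa/\log\kappa$. It remains open whether random starts also fail when $n$ is a large multiple of $dr$ and $\kappa$ is a larger constant.

## A Supplementary Proofs

### A.1 Proof of Theorem 1

Throughout, $d$ is large and $L=\log\kappa$. The hypotheses give $1/n\le\tau^2\le d/n$ and $d^{3/4}\le\log n\le2d$. In particular, every power of $d$ is negligible against every positive power of $n$.

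Let $\Phi(U)=\mathbb E[b\,x\theta^\top]=U-\mathbb E\Psi_U$ be the population map. Let $\Phi_0$ and $f_0$ be the population map and loss for $\tau=0$. The *heavy* samples are those in
$$H=\{i:R_i\le R_0\},\qquad R_0=d^{20}/n.$$

#### A.1.1 Concentration

**Lemma 4.** *With probability $1-o(1)$, the following holds for all $U$. If $\varphi$ is an entry of $\Psi_U\mathbf 1\{|x|\le d\}$ or of $\Psi_U\mathbf 1\{|x|\le d,\ R>R_0\}$, then*
$$|\mathbb E_n\varphi-\mathbb E\varphi|\le Cd\sqrt{\|\varphi\|_\infty\mathbb E|\varphi|/n}+Cd^2\|\varphi\|_\infty/n.$$

*Proof.* Fix the entry and the cutoff. Membership in $\{\pm\varphi>s\}$ is decided by a Boolean formula of bounded size in polynomial inequalities of bounded degree in $(x,b,U,s)$. The VC dimension of such a class is at most a constant times the number of parameters (Goldberg and Jerrum, 1995), hence $O(d)$.

The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) then give, with probability $1-1/n$,
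$$|\mathbb P_n(F)-\mathbb P(F)|\le C\big(\sqrt{\xi\,\mathbb P(F)}+\xi\big),\qquad \xi=d\log n/n\le2d^2/n,$$
for every set $F$ in the class. Take a union bound over the $O(d)$ classes, integrate over $0<s<\|\varphi\|_\infty$, and apply Cauchy-Schwarz. ∎

For $\|U\|\le4$, the cutoff $|x|\le d$ changes these expectations by at most $n^{-5}$. We remove it without further comment.

Define $\omega_l=\min(1,\tau^2\log^6d/R_l)$ and, for symmetric $M$,
$$Q(M)=\frac1n\sum_{i\notin H}\frac{(x_i^\top Mx_i)^2}{R_i}.$$
The following events also hold with probability $1-o(1)$.

- **(E1)** $\max_i|x_i|\le d$, $\ \|C_n^{-1}-I\|\le d^2/\sqrt n$, $\ \min_iR_i\ge1/(nd)$ and $\mathbb E_n[1/R]\le d^2$.
- **(E2)** $|H|\le d^{20}$ and $\frac1n\sum_{l\in H}\min(\kappa,1/R_l)\le\log^2d$.
- **(E3)** For $l\in H$, we have $d/2\le|z_l|^2\le2d$ and $|q_l|\le\log d$. For distinct $j,l\in H$, we have $|\langle z_j,z_l\rangle|\le\sqrt d\log d$.
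- **(E4)** $\|\sum_{l\in H}\omega_lz_lz_l^\top\|_{\rm op}\le C(d+n\tau^2\log^8d)$.
- **(E5)** $|Q(M)-\mathbb EQ(M)|\le d^{-7}\|M\|^2$ for all symmetric $M$.

Indeed, $R$ has density $\frac12e^{-R/2}$. So (E1) and (E2) follow from union bounds and Markov's inequality, after truncating $1/R$ at $nd$.

Given the $g_i$, the $z_l$ are independent Gaussian vectors, which gives (E3). The standard norm bound for a Gaussian matrix with weighted rows bounds the left side of (E4) by $C(d+\sum_H\omega_l)$, and (E2) controls the sum.

Finally, each of the $d^4$ coefficients of $Q$ has variance at most $C/(nR_0)=Cd^{-20}$, which gives (E5). From now on we work on all these events.

#### A.1.2 Global Convergence of the Population Iteration

For $U\in\mathbb R^{d\times3}$, write $G$ for its first two rows and $W$ for the others.

**Lemma 5.** *Suppose that $V_0$ has singular values in $[1/2,2]$ and satisfies $\det(GG^\top)\ge d^{-3}$. Let $V_{k+1}=\Phi_0(V_k)$. Then*
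$$c\le\sigma_2(V_k)\le\sigma_1(V_k)\le2,\qquad \sigma_3(V_{k+1})\ge c\,\sigma_3(V_k).$$
*For every $\delta>0$ there is $C_\delta$ such that $d_{\rm BW}(V_kV_k^\top,S_0)\le\delta$ for all $k\ge C_\delta\log d$.*

*Proof.* The columns of $V_k$ stay in the span of the $g$-plane and the columns of $V_0$. We may therefore work in dimension five.

*Step 1: compactness.* We have $\Phi_0(U)=TU$, where
$$T=T(U)=\mathbb E\big[|g|\,xx^\top/|U^\top x|\big].$$
Bessel's inequality gives $\|\Phi_0(U)\|^2\le2$. Also $\langle\Phi_0(U),U\rangle=\mathbb E[|g||U^\top x|]\ge c\|U\|$, so $\|\Phi_0(U)\|\ge c$. If $\sigma_1(U)\le2$, Cauchy-Schwarz gives $T\succeq cI$. Hence no singular value shrinks by more than a constant factor in one step.

Let $a_1,a_2$ be the leading left singular vectors of $U$. The compression of $T$ to their span has determinant at least $c\,a_2^\top Ta_2$. Comparing the products of the two largest singular values, we get
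$$\sigma_2(TU)\ge c\,(a_2^\top Ta_2)\,\sigma_2(U)$$
along the trajectory.

Now $|U^\top x|\le2|\langle a_1,x\rangle|+\sigma_2(U)|x|$, and $\mathbb E[|g|\langle a_2,x\rangle^2/|\langle a_1,x\rangle|]=\infty$. By Fatou's lemma and compactness, $a_2^\top Ta_2\to\infty$ uniformly as $\sigma_2(U)\to0$. So $\sigma_2$ increases whenever it is small. The trajectory therefore stays in a compact set $\mathcal K=\{c\le\sigma_2\le\sigma_1\le2\}$.

*Step 2: a multiplicative form.* On $\mathcal K$, Gaussian integration by parts shows that $\Phi_0(U)$ has the blocks
$$G^+=G(M+M'),\qquad W^+=WM,\qquad M=\mathbb E\Big[|g|\frac{I-\theta\theta^\top}{|U^\top x|}\Big],\tag{5}$$
for any $M'$ with $GM'=\mathbb E[g\theta^\top/|g|]$.

Put $K=W^\top W$ and $P=G^\top G$. Apply the identity $1/a=(2\pi)^{-1/2}\int_0^\infty e^{-sa^2/2}s^{-1/2}ds$ to $|g|$ and to $|U^\top x|$. It shows that we may take
$$M'=\int_0^\infty\frac{J\big(K+P/(1+s)\big)}{\sqrt{2\pi s}\,(1+s)^2}\,ds,\qquad J(\Gamma)=\int_0^\infty\frac{(I+s\Gamma)^{-1}}{\sqrt{2\pi s\det(I+s\Gamma)}}\,ds.$$
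Here $J(\Gamma)$ is the mean Jacobian of $y\mapsto y/|y|$ under $N(0,\Gamma)$. On $\mathcal K$ we have $\|J(K+P/(1+s))\|\le C\sqrt{1+s}$. Both $M$ and $M'$ are thus continuous and positive definite on $\mathcal K$.

Let $\pi(U)\ge c$ be the product of the two smallest eigenvalues of $N=M+M'$. By eigenvalue interlacing,
$$\det(G^+G^{+\top})\ge\pi(U)^2\det(GG^\top).$$

*Step 3: fixed points.* We claim that every fixed point $U\in\mathcal K$ with $f_0(U)>0$ has $\pi(U)>1$.

At a fixed point, (5) gives $WM'G^\top=0$, so $\operatorname{tr}(KM'P)=0$. For $X,Y\succeq0$, we have
$$(I+X)(I+X+Y)^{-1}Y=Y-Y(I+X+Y)^{-1}Y\succeq Y(I+Y)^{-1}.$$
It follows that
$$\operatorname{tr}\big(X(I+X+Y)^{-1}Y\big)\ge\operatorname{tr}\big(X(I+X)^{-1}Y(I+Y)^{-1}\big),$$
and the right side is positive unless $XY=0$. The formula for $M'$ therefore forces $KP=0$.

After a right rotation, $K$ and $P$ are diagonal. The columns of $U$ are then orthogonal, and each lies in the $g$-plane or in its complement. By reflection symmetry, $M$ and $M'$ are diagonal. There are three kinds of column.

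- A nonzero column $i$ in the $g$-plane has $N_{ii}=1$.
- A nonzero column $i$ in the complement has $M_{ii}=1$, so $N_{ii}>1$.
- A zero column $i$ has $M_{ii}>M_{jj}$ and $M'_{ii}\ge M'_{jj}$ for any nonzero column $j$, so $N_{ii}>1$.

This proves the claim if $\operatorname{rank}G\le1$.

If $\operatorname{rank}G=2$, then $TU=U$ shows that $T$ is the identity on the $g$-plane. Hence $\mathbb E[|g|^3/|U^\top x|]=\mathbb E|g|^2$. Pairing $TU=U$ with $U$ gives $\mathbb E[|g||U^\top x|]=\mathbb E|U^\top x|^2$. Together these identities give
$$\mathbb E\Big[(|U^\top x|-|g|)^2\Big(1+\frac{|g|}{|U^\top x|}\Big)\Big]=0,$$
so $f_0(U)=0$. The claim follows.

*Step 4: counting steps.* Choose $\delta'>0$ such that, on $\mathcal K$, the bound $f_0(U)<\delta'$ implies $d_{\rm BW}(UU^\top,S_0)\le\delta$. By Step 3 and compactness, there is $\varepsilon>0$ such that $f_0(U)\ge\delta'$ and $\|\Phi_0(U)-U\|\le\varepsilon$ imply $\pi(U)\ge1+\varepsilon$.

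By the population version of (2), at most $C/\varepsilon^2$ steps are longer than $\varepsilon$. The determinant $\det(GG^\top)$ starts above $d^{-3}$ and never exceeds $16$. So $f_0$ drops below $\delta'$ within $C_\delta\log d$ steps, and it stays there by monotonicity. ∎

#### A.1.3 Contraction of the Fast Variables

**Lemma 6.** *There are absolute constants $\delta_0,C_0$ with the following property. Suppose that $\|A-I\|$, $\|B\|$, $t$, $\tau$ and $\|E\|$ are at most $\delta_0$, where $\tau=0$ is allowed. Let $\Phi([A,B,w])+E$ have lower right block $w_1$ and normal form $[A',B',w']$. Then*
$$\|B'\|\le0.6\|B\|+C_0\|E\|,\qquad |w'-w_1|\le C_0(\|B\|+\|E\|)^2,$$
$$\|A'-I\|\le0.6\|A-I\|+C_0(t^2+\tau^2+\|B\|+\|E\|).$$
*Moreover, $T([A,B,w])\succeq0.99I$.*

*Proof.* The derivative of $\Phi$ is
$$D\Phi(U)[\Delta]=\mathbb E\Big[\frac b{|U^\top x|}\,xx^\top\Delta(I-\theta\theta^\top)\Big].$$
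Testing it against two directions involves only a bounded number of Gaussian coordinates. Also, $1/|U^\top x|$ is bounded in $L^{3/2}$ when $\sigma_2(U)\ge1/2$. By uniform integrability, $D\Phi$ and $T$ are continuous in operator norm at $U=[I,0,0]$, $\tau=0$, uniformly in $d$.

At that point $T=I$, and for symmetric $X$,
$$D\Phi:\ [X,B,0]\longmapsto\big[\tfrac12X-\tfrac14(\operatorname{tr}X)I,\ \tfrac12B,\ 0\big].$$
The symmetry $g\mapsto-g$ shows that $\Phi([A,0,w])$ is block diagonal. For $A=I$, its upper block is
$$\tfrac12\mathbb E\big[bR/\sqrt{R+p^2}\big]\,I=(1+O(t^2+\tau^2))\,I,$$
because $|b/\sqrt{R+p^2}-1|\le(p^2+\tau^2q^2)/R$.

Integrate $D\Phi$ from $[I,0,w]$ to $[A,0,w]$, and then to $[A,B,w]$. For small $\delta_0$, the blocks of $\Phi([A,B,w])+E$ satisfy
$$\|B_1\|\le0.51\|B\|+\|E\|,\qquad |a|\le0.01\|B\|+\|E\|,$$
$$\|A_1-I\|\le0.51\|A-I\|+C(t^2+\tau^2)+\|B\|+\|E\|.$$
Formula (3) gives $\|B'\|\le\|B_1\|+|a|$ and $|w'-w_1|\le C|a|(\|B_1\|+|a|)$. Mirsky's inequality for singular values gives $\|A'-I\|\le\|A_1-I\|+|a|$. ∎

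Define the local region $\mathcal R$ by
$$\tau/2\le t\le t_0,\qquad \|A-I\|\le C_1t^2,\qquad \|B\|\le d^{-10}t^2.\tag{6}$$
We first choose $C_1$ large in terms of $C_0$, and then $t_0$ small. The implied constants in (7) to (13) below may depend on $C_1$, but not on $t_0$.

**Lemma 7.** *Let $k_1=\lceil\log^2d\rceil$. There is a unit vector $u$, depending only on $\Xi$, such that the following holds with probability $1-o(1)$. We have $2d^{-0.6}\le\langle u,v\rangle\le1/2$, and a normal form of $U_{k_1}$ lies in $\mathcal R$ and satisfies*
$$t\ge e^{-C\log^2d},\qquad |w/t-u|\le d^{-2}.$$

*Proof.* The map $\Phi_n$ is invariant under positive scaling, so we may divide $U_0$ by $\sqrt d$. With probability $1-o(1)$, Lemma 5 applies to $V_0=\Xi/\sqrt d$. So from some $k_0=O(\log d)$ on, Lemma 6 applies to the normal forms $[\bar A_k,\bar B_k,\bar w_k]$ of $V_k$, with $\tau=0$ and $E=0$. We may also assume $\bar t_k=|\bar w_k|\le t_0/2$ for $k\ge k_0$.

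In this range, $\bar t_k/2\le\sigma_3(V_k)\le\bar t_k$ and $\sigma_3(V_{k+1})\ge0.99\,\sigma_3(V_k)$. Also $\sigma_3(V_{k_0})\ge d^{-C}$. Hence, for $k_0\le j\le k$,
$$\bar t_k\ge d^{-C}\,0.99^{k-k_0},\qquad \bar t_j\le2\cdot0.99^{j-k}\,\bar t_k,\qquad \|\bar B_k\|\le0.6^{k-k_0}.$$
Sum the recursion for $\bar A_k$. At time $k_1$ we obtain $\|\bar A-I\|\le C_1\bar t^{\,2}/2$ and $\|\bar B\|\le d^{-11}\bar t^{\,2}$.

Let $u=\pm\bar w_{k_1}/\bar t_{k_1}$, with the sign chosen so that $\langle u,v\rangle\ge0$. By rotation invariance in $z$, this vector is uniform on a hemisphere. This gives the bounds on $\langle u,v\rangle$.

It remains to compare $U_k$ with $V_k$. By (E1), $\|U_0-V_0\|\le n^{-1/3}$. Lemma 4, (E1) and the bound $\|\Phi(U)-\Phi_0(U)\|\le\tau$ give $\|\Phi_n(U)-\Phi_0(U)\|\le n^{-1/3}$ for $\|U\|\le4$. Since $\big|y/|y|-y'/|y'|\big|\le2|y-y'|/|y'|$ and $\sigma_2(V_k)\ge c$, we get
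$$\|U_{k+1}-V_{k+1}\|\le n^{-1/3}+Cd\,\|U_k-V_k\|.$$
Thus $\|U_{k_1}-V_{k_1}\|\le n^{-1/4}$. This is negligible against $d^{-11}\bar t_{k_1}^{\,2}$, and (3) completes the proof. ∎

#### A.1.4 A Recursion for the Slow Variable

Set
$$\ell=\log\frac1{\max(t^2,R_0)},\qquad \phi=p\Big(1-\frac b{\sqrt{|Ag|^2+p^2}}\Big).$$
On $\mathcal R$ we have $1\le\ell\le L$. When $t^2\le d^4R_0$, we have $\ell=L-O(\log d)$.

**Lemma 8.** *For $U=[A,B,w]\in\mathcal R$, the normal form of $\Phi_n(U)$ satisfies $\|A'-I\|\le0.9C_1t^2$, $\|B'\|\le0.9d^{-10}t^2$ and*
$$w'=(1-\alpha)w+\beta v-\frac1n\sum_{l\in H}\phi_lz_l+O(d^{-3}t^3),\tag{7}$$
*where*
$$\alpha=\frac\ell4(3t^2-\tau^2)+O(t^2),\qquad \beta=\frac\ell2\tau^2t\mu+O(\tau^2t).\tag{8}$$

*Proof. Step 1: the fast variables.* We have $\|U-U_*\|\le Ct$ and $\|UU^\top-S\|\le Ct^2$. Hence $|\zeta|\le C\min(dt,\ d^2t^2/\sqrt R)$ on $|x|\le d$. Since $t\ge1/(2\sqrt n)$, Lemma 4 and (E1) give
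$$\|\Phi_n(U)-\Phi(U)\|\le n^{-1/5}t^2.$$
Lemma 6 now gives the bounds on $A'$ and $B'$, and also $|w'-w_1|\le Cd^{-20}t^4$.

*Step 2: removing $B$ and the whitening.* The third column of $\Phi_n(U)$ is $(0,w)-C_n^{-1}\mathbb E_n[x\psi]$, where $\psi=\zeta\theta_3$. If $p=0$, then $\psi=\phi=0$.

Otherwise put $D_0=\sqrt{|Ag|^2+p^2}$, $D_1=|U^\top x|$ and $\delta=|B^\top z|$. Then $|D_0-D_1|\le\delta$ and $|p|\le D_1$, so $|p|/D_1\le(|p|+\delta)/D_0$. On $|x|\le d$, it follows that
$$|\psi-\phi|\le\frac{b\,\delta\,(|p|+\delta)}{D_0^2}\le\frac{Cd^3t\|B\|}R.$$
By (E1), replacing $\psi$ by $\phi$ costs $O(d^{-4}t^3)$.

With $\nu=p^2+\tau^2q^2$, we also have
$$|\phi|\le C|p|\,(t^2+\nu/R).\tag{9}$$
Thus $|x\phi|\le Cd^4t^3(1+1/R)$ on $|x|\le d$. By (E1), replacing $C_n^{-1}$ by $I$ costs $O(d^8t^3/\sqrt n)$.

*Step 3: the samples outside $H$.* Apply Lemma 4 at $[A,0,w]$ with the cutoff $R>R_0$. The entries of $z\phi$ then have supremum at most $Cd^4t^3/R_0$ and mean absolute value at most $Cd^5t^3$. Since $nR_0=d^{20}$,
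$$\frac1n\sum_{i\notin H}\phi_iz_i=\mathbb E[z\phi;R>R_0]+O(d^{-4}t^3).$$
Integration by parts in $z$ writes this expectation as $\alpha w-\beta v$, where
$$\alpha=\mathbb E\Big[1-\frac{b|Ag|^2}{D_0^3};\ R>R_0\Big],\qquad \beta=\tau^2\,\mathbb E\Big[\frac{pq}{bD_0};\ R>R_0\Big].$$

*Step 4: the coefficients.* Condition on $z$. On $R\le\nu$, the two integrands are bounded by $C\sqrt{\nu/R}$ and $|q|/\sqrt R$. They contribute $O(\nu)$ and $O(|q|\sqrt\nu)$. On $R>\nu$, they equal
$$\frac{3p^2-\tau^2q^2}{2R}+O\Big(t^2+\frac{\nu^2}{R^2}\Big)\qquad\text{and}\qquad\frac{pq}R\Big(1+O\Big(t^2+\frac\nu R\Big)\Big).$$
Moreover,
$$\mathbb E_g\big[1/R;\ R>\max(\nu,R_0)\big]=\frac\ell2+O\big(1+\nu+|\log(\nu/t^2)|\big).$$
The variable $\nu/t^2$ lies between $(p/t)^2$ and $(p/t)^2+4q^2$, so it and its logarithm have bounded moments. Averaging over $z$ and using $t^2\ell\le1$ gives (8). ∎

#### A.1.5 Control of the Whole Trajectory

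Write $\hat p_l=p_l/t$. Call $U\in\mathcal R$ *incoherent* if $|\hat p_l|\le\log^3d$ for all $l\in H$. Define the error scale
$$\eta=\begin{cases}d^{-3}t^2,&t^2>d^4R_0,\\ t^2\log^{12}d,&t^2\le d^4R_0.\end{cases}$$

At an incoherent point, $|\phi_l|\le3|p_l|+\tau|q_l|\le4t\log^3d$ for $l\in H$. By (9), also $|\phi_l|\le Ct^3\log^9d/R_l$. Use the first bound when $t^2>d^4R_0$, and both bounds otherwise. Since $t^2\kappa\ge1/4$, (E2) gives
$$\frac1n\sum_{l\in H}|\phi_l|\le t\eta.\tag{10}$$

We now normalize (7). Put $\Delta=w'/((1-\alpha)t)-w/t$. Since $\tau^2\log^3d\le\eta\le d^{-3}$, we have $|\Delta|\le Cd\eta$ and $\sqrt d\,|\Delta|^2\le\eta$. So it suffices to expand $|w/t+\Delta|$ and $(w/t+\Delta)/|w/t+\Delta|$ to first order in $\Delta$. By (8), (10) and (E3), at every incoherent point,
$$\frac{t'}t=1-\frac\ell4(3t^2-\tau^2-2\tau^2\mu^2)+O(t^2+\eta\log^3d),\tag{11}$$
$$\mu'=\mu+\frac\ell2\tau^2\mu(1-\mu^2)+O(\eta\log^3d),\tag{12}$$
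$$\hat p_l'=\hat p_l+\frac\ell2\tau^2\mu(q_l-\mu\hat p_l)-\frac{|z_l|^2}{(1-\alpha)n}\frac{\phi_l}t+O(\eta\sqrt d\log d),\qquad l\in H.\tag{13}$$

**Lemma 9.** *With probability $1-o(1)$, all iterates from time $k_1$ on lie in $\mathcal R$ and are incoherent. There is a finite descent phase, during which $t^2>2\tau^2$ and $0.99t\le t'<t$. Over this phase,*
$$\sum_k\eta_k\le d^{-0.7},\qquad \sum_{k:\,t_k\ge s}\ell_k\le\frac3{s^2}\quad\text{for }s^2\ge2\tau^2.\tag{14}$$
*Afterwards $\tau^2/4\le t^2\le3\tau^2$ forever, and eventually $\mu\ge1/2$.*

*Proof.* At time $k_1$, Lemma 7 gives $\mu\ge d^{-0.6}$. Since $u$ is independent of the data, with probability $1-o(1)$ we also have $|\hat p_l|\le2\log d$ for all $l\in H$. We argue up to the first time at which incoherence fails, and then show that there is no such time.

*The norm.* Note that $\eta\log^3d=o(\ell t^2)$. For small $t_0$, (11) gives $t'\ge0.99t$, and
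$$t'\le t\,(1-\ell t^2/4)\qquad\text{when }t^2\ge2\tau^2.$$
It also gives $t'>t$ when $t^2\le0.3\tau^2$, and $t'/t=1+o(1)$ when $t^2\le3\tau^2$. Together with Lemma 8, this shows that the iterates stay in $\mathcal R$ and that $t$ behaves as stated.

In the descent phase, $t'^{-2}-t^{-2}\ge\ell/2$, which proves the second bound in (14). For the first, sum the inequality $\ell t^2\le4\log(t/t')$. The steps with $t^2>d^4R_0$ contribute at most $CLd^{-3}$ to $\sum\eta_k$. In the others, $\tau\le t\le d^{12}\tau$ and $\ell\ge L/2$, so they contribute at most $C\log^{13}d/L$.

*The overlap.* By (12) and (14), $\mu\ge d^{-0.6}/2$ up to the end of the descent phase. After it, $h=\ell\tau^2$ is constant and $\eta\le hd^{-0.7}$. So (12) gives
$$\mu'\ge(1+h/4)\mu\qquad\text{when }d^{-0.6}/2\le\mu\le0.6.$$
Each step changes $\mu$ by $o(1)$. Hence $\mu\ge1/2$ from some time $k_2$ on, where $k_2$ is at most $Ch^{-1}\log d$ steps after the descent phase.

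*Incoherence.* Each step changes $\hat p_l$ by $o(1)$. Suppose that $|\hat p_l|\ge4\log d$. Then $|Ag_l|^2+p_l^2\ge b_l^2$, so $\phi_l/p_l\in[0,1]$. The third term of (13) can then only reduce $|\hat p_l|$, and
$$|\hat p_l'|-|\hat p_l|\le\frac\ell2\tau^2\mu\,(\log d-\mu|\hat p_l|)+C\eta\sqrt d\log d.$$
By (14) and the bound on $k_2$, the positive parts of the right side sum to $O(\log^2d)$ before time $k_2$. From time $k_2$ on, the right side is negative. Thus $|\hat p_l|\le C\log^2d$ throughout, and incoherence never fails. ∎

#### A.1.6 Failure Below the Threshold

Suppose that $\Lambda=d/(n\tau^2L)$ exceeds a large absolute constant. Then both $\Lambda$ and $n\tau^2$ are at most $d^{1/4}$. Define
$$\mathcal J=\{j:\ R_j\le\tau^2/100,\ \ -2\le q_j\le-1,\ \ \langle u,z_j\rangle\ge2\}\subset H.$$
Given $u$ with $\langle u,v\rangle\le1/2$, each index belongs to $\mathcal J$ independently with probability at least $c\tau^2$. So $|\mathcal J|\ge cn\tau^2$, except with probability $e^{-cn/\kappa}$.

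Fix $j\in\mathcal J$. We show that eventually $p_j\ge\tau/4$. Put
$$t_*^2=\frac d{10nL}=\frac{\Lambda\tau^2}{10}\in[3\tau^2,R_0].$$

*While $t\ge t_*$.* By (14), at most $3/R_0$ steps after time $k_1$ have $t^2\ge R_0$. At most $6/(Lt_*^2)$ further steps have $t\ge t_*$. The total is at most $61n/d$.

As long as $\hat p_j>0$, we have $\phi_j\le p_j$. Since $\ell\tau^2\le d/n$, (13) gives
$$\hat p_j'\ge(1-4d/n)\,\hat p_j-\ell\tau^2-C\eta\sqrt d\log d.$$
At time $k_1$, $\hat p_j\ge2-o(1)$. By (14), up to and including the first time at which $t<t_*$,
$$\hat p_j\ge2e^{-245}-30/\Lambda-o(1)\ge e^{-245}.$$
At that time $p_j\ge0.99\,e^{-245}t_*\ge\tau$, provided that $\Lambda$ is large enough.

*Afterwards.* Now $t\le t_*$ forever. By (7), (10) and (E3),
$$p_j'=(1-\alpha)p_j+\beta q_j-\frac{|z_j|^2}n\phi_j+O(t_*^3\sqrt d\log^{13}d).$$
By (8), $|\alpha|\le d/(10n)$ and $|\beta q_j|\le\Lambda^{-1/2}\tau d/n$. The last term is $o(\tau d/n)$, because $\sqrt{\Lambda d}/L\le d^{-1/8}$.

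Suppose that $\tau/4\le p_j\le\tau/2$. Then $|Ag_j|^2+p_j^2\le0.27\tau^2$ and $b_j\ge\tau$, so $\phi_j\le-0.23\tau$. Therefore
$$p_j'-p_j\ge\big(0.115-0.05-\Lambda^{-1/2}-o(1)\big)\frac{\tau d}n>0.$$
If instead $p_j\ge\tau/2$, then $p_j'\ge(1-3d/n)p_j-o(\tau)\ge\tau/4$. Hence $p_j\ge\tau/4$ forever.

*The error.* For large $k$, we have $\langle w-\tau v,z_j\rangle\ge\tau$ for every $j\in\mathcal J$. Since $\omega_j=1$ on $\mathcal J$, (E4) gives
$$|w-\tau v|^2\ge c|\mathcal J|\tau^2/d\ge cn\tau^4/d.$$
Since $\mu>0$, we have $|w+\tau v|\ge|w-\tau v|$. Also $\|B\|\le\tau^2=o(\tau/\sqrt d)$. Inequality (4) proves part 1. ∎

#### A.1.7 Recovery Above the Threshold

Suppose that $\Lambda$ is below a small absolute constant. Let $U=[A,B,w]$ be a limit point of the normal forms. By Lemma 9, it is incoherent, with $t^2\le3\tau^2$ and $\mu\ge1/2$.

By (E1), $|B^\top z_i|<|Ag_i|$ for every $i$, so $\Phi_n$ is continuous at $U$. By (2), $\Phi_n(U)=U$. Equations (11) and (12) then give $\mu=1-o(1)$ and $t=(1+o(1))\tau$. Put $e=w-\tau v$ and $s=\|A-I\|+\|B\|$, so that
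$$|e|=o(\tau),\qquad s\le C\tau^2.$$
We show that $e=0$ and $s=0$ by bounding $\mathbb E_n\zeta^2$ from both sides.

*Lower bound.* Let $M$ be symmetric, with diagonal blocks $X,Z$ and upper right block $Y$. Then
$$\mathbb E_z(x^\top Mx)^2=2\|Z\|^2+4|Y^\top g|^2+(g^\top Xg+\operatorname{tr}Z)^2.$$
Integrate the first term against $1/R$ over $R>R_0$, and the others over $1\le R\le2$. With (E5), this gives $Q(M)\ge c(\|M\|^2+L\|Z\|^2)$.

Take $M=UU^\top-S$. Then $\|M\|\ge cs$ and $\|Z\|\ge\tau|e|-s^2$. For $i\notin H$, both $|U^\top x_i|$ and $b_i$ are at most $2\sqrt{R_i}$. Hence
$$\mathbb E_n\zeta^2\ge Q(M)/16\ge c\,(s^2+L\tau^2|e|^2).\tag{15}$$

*Upper bound.* Let $\theta_*=U_*^\top x/b$ and $D=|(U-U_*)^\top x|$. Pairing $\mathbb E_n\Psi_U=0$ with $U-U_*$ gives
$$\mathbb E_n\Big[\zeta\Big(\zeta+\frac b2|\theta-\theta_*|^2\Big)\Big]=0.$$
Since $|\theta-\theta_*|\le2\min(1,D/b)$, Cauchy-Schwarz gives $\mathbb E_n\zeta^2\le4\,\mathbb E_n\min(D^2,D^4/R)$.

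Now $D\le ds+|\langle e,z\rangle|$. Up to a constant factor, the right side therefore splits into three parts.

- The term $ds$ contributes at most $d^6s^4=o(s^2)$, by (E1).
- Outside $H$, the term $\langle e,z\rangle$ contributes at most $Q(0\oplus ee^\top)\le CL|e|^4=o(L\tau^2|e|^2)$, by (E5).
- On $H$, incoherence gives $|\langle e,z_l\rangle|\le2\tau\log^3d$. By (E4), the contribution is at most $\frac4n\sum_H\omega_l\langle e,z_l\rangle^2\le C(\Lambda+o(1))L\tau^2|e|^2$.

For small $\Lambda$, comparison with (15) forces $s=0$ and $e=0$. The normal forms are bounded and $U_*$ is their only limit point, so $\Sigma_k\to S$. This proves part 2. ∎

### A.2 Proof of Theorem 3

Put $m=\log n$ and $\gamma_{ij}=x_i^\top C_n^{-1}x_j$. The following hold with probability $1-o(1)$.

- $\frac12I\preceq C_n\preceq2I$, and for all $i$, $\ d/2\le|x_i|^2\le2d$ and $|q_i|,|\langle u,z_i\rangle|\le C\sqrt m$.
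- $\min_iR_i\ge1/(nm)$ and $\mathbb E_n[1/R]\le m^2$.
- $d/4\le\gamma_{jj}\le4d$, and $|\gamma_{ij}|\le C\sqrt{dm}$ for $i\ne j$.
- $\mathbb E_n|x^\top Mx|\ge c\|M\|$ for every symmetric $M$ of rank at most six.

The first item is standard, and the second is proved like (E1). For the third, the Sherman-Morrison formula bounds $|\gamma_{ij}|$ by $|x_i^\top(C_n-x_jx_j^\top/n)^{-1}x_j|$. Given the other samples, this is the modulus of a Gaussian variable of variance $O(d)$. The fourth follows from Chen et al. (2015, Proposition 1), which applies when $n\ge Cd$.

*Step 1: energy bounds.* At $U_0$ we have $|\zeta|\le|p^2-\tau^2q^2|/\sqrt R$. By (2), every iterate therefore satisfies $\mathbb E_n\zeta^2\le C\tau^4m^4$. The fourth item gives
$$\|\Sigma_k-S\|\le C\,\mathbb E_n\big[|\zeta|(|\zeta|+2b)\big]\le C\tau^2m^2.$$
Every iterate thus has a normal form with $\|A-I\|+\|B\|\le C\tau^2m^2$ and $t\le C\tau m$.

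Let $e_i=(A-I)g_i+B^\top z_i$. Since $\kappa\ge n^3$, each of $|e_i|$, $|p_i|$ and $\tau|q_i|$ is $o(\sqrt{R_i})$, uniformly in $i$. Hence $|U^\top x_i|=(1+o(1))\sqrt{R_i}$ and
$$\zeta_i=(1+o(1))\,\frac{p_i^2-\tau^2q_i^2+O(\sqrt{R_i}\,|e_i|)}{2\sqrt{R_i}}.\tag{16}$$
Solving for $p_i^2$ and applying Cauchy-Schwarz gives
$$\mathbb E_n\frac{p^2}R\le\tau^2\,\mathbb E_n\frac{q^2}R+C\,\mathbb E_n\frac{|\zeta|+|e|}{\sqrt R}\le C\tau^2m^3.$$
A second application shows that $\psi=\zeta p/|U^\top x|$ satisfies $\mathbb E_n|\psi|\le C\tau^3m^{7/2}$.

*Step 2: the update of one coordinate.* The third column of $\Phi_n(U)$ is $(a,w_1)=(0,w)-C_n^{-1}\mathbb E_n[x\psi]$. So $|a|\le C\sqrt d\,\tau^3m^{7/2}$. By (2), also $\|A_1-I\|+\|B_1\|\le C\tau^2m^2$. Pair this column with $x_j$ and use (3). Whenever $R_j\le1$, we get
$$p_j'=p_j-\frac{\gamma_{jj}}n\psi_j+O(\sqrt d\,m^4\tau^3).\tag{17}$$
In particular, $|p_j'-p_j|\le Cdm^4\tau^3=o(\tau)$.

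*Step 3: two trapped samples.* With probability $1-o(1)$, there are indices $j_+$ and $j_-$ with
$$R_{j_\pm}\le m/n,\qquad \pm q_{j_\pm}\in[\rho/2,\rho],\qquad \langle u,z_{j_\pm}\rangle\ge2.$$
Let $j$ be either of them. Initially $p_j\ge\rho\tau$. At every iterate,
$$\sqrt{R_j}\,|e_j|\le C\tau^2m^{5/2}\sqrt{d/n}=o(\tau^2),$$
because $n\ge d\log^6d$.

If $\rho\tau/8\le p_j\le\rho\tau/4$, then (16) gives $-\psi_j\ge c\rho^3\tau^3n/m$. Since $m^5\le d^{5/12}$, (17) yields
$$p_j'-p_j\ge\tau^3\big(c\rho^3d/m-C\sqrt d\,m^4\big)>0.$$
The steps are too short to jump over this interval, so $p_j\ge\rho\tau/8$ forever.

It follows that $\langle w\pm\tau v,z_{j_\pm}\rangle\ge\rho\tau/2$, and hence $\min_\pm|w\pm\tau v|\ge\rho\tau/\sqrt{8d}$. Since $\|B\|=o(\tau/\sqrt d)$, inequality (4) completes the proof. ∎
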